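# Unlimited Sampling with Non-Ideal Folds: Minimax Limits of Fourier–Prony Recovery in Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier–Prony theorem of Bhandari, Krahmer and Poskitt recovers a trigonometric polynomial of degree $P$ from $K\ge 2(P+M+1)$ noiseless samples with $M$ folds of arbitrary position and height. We determine how accurate any decoder for this model can be in noise. Assume that $K/P$ exceeds a constant and that $M/K$ is bounded away from $1/2$ from below. For noise bounded by $\delta$, the minimax peak error is of order $\delta Me^{(1\pm\varepsilon)\Lambda}$, where $\Lambda=2P\operatorname{arcosh}\sec(\pi M/K)$ and $\varepsilon>0$ is arbitrarily small. For Gaussian noise of variance $\sigma^2$ and $M\ge\log^2P$, it is of order $\sigma\sqrt{PM^3/(K\log 2M)}\,e^{(1\pm\varepsilon)\Lambda}$. All constants depend only on $\varepsilon$. Keeping the exponential factor bounded therefore takes on the order of $PM$ samples. For bounded noise, we also show that exponential amplification persists when the folds are nearly ideal and their instants are known, until the error reaches the total tolerance of the fold heights.

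## Frequently Used Symbols

| Symbol | Definition |
|---|---|
| $\mathcal B_P$ | Real $2\pi$-periodic trigonometric polynomials of degree at most $P$ |
| $K$, $T=2\pi/K$ | Number of samples and sampling step |
| $r$, $M$ | Residue and bound on its number of jumps |
| $\lambda$, $\mu$ | Folding threshold and tolerance of the fold heights |
| $\Phi(x)$ | $\operatorname{arcosh}(\sec x)=\int_0^x\sec u\,du$ |
| $\Lambda$ | $2P\,\Phi(\pi M/K)$, close to $2\pi PM/K$ when $M\ll K$ |
| $\mathfrak T_n$ | Chebyshev polynomial of degree $n$ |
| $\psi_q(t)$ | Normalized Dirichlet kernel $(2q+1)^{-1}\sum_{p=-q}^{q}e^{\jmath pt}$ |

## I. Introduction

Unlimited sampling [2] avoids saturation by folding a signal into $[-\lambda,\lambda]$ before digitizing it. The decoder must then remove a piecewise constant residue. It can do so in two ways.

- It can trust the circuit and use the fact that an ideal residue takes values in $2\lambda\mathbb Z$.
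- It can treat the fold heights as unknown and use only the fact that there are few folds.

Bhandari, Krahmer and Poskitt [1] introduced the second approach after observing delayed, spurious and inaccurate folds in their prototype. This paper determines its cost in noise.

### A. Overview of Fourier–Prony Recovery

Let $P,M\ge1$ and $K>2P$. The measurements are
$$y[k]=g(kT)-r[k]+w[k],\qquad 0\le k<K, \tag{1}$$
where $g\in\mathcal B_P$ and $w$ is noise. The residue $r$ is any real sequence with at most $M$ *jumps*, that is, positions $k$ with $r[k+1]\ne r[k]$.

**Theorem 1** (Fourier–Prony recovery [1])**.** *If $w=0$ and $K\ge2(P+M+1)$, then $y$ determines $g$ up to an additive constant.*

**Why does noise matter here?** The first difference of $r$ is sparse, and Prony's method finds it from the out-of-band Fourier coefficients. The estimated jumps are then summed. Noise can be amplified at both stages: neighboring jumps are hard to resolve, and errors in their heights accumulate.

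### B. Related Work

For ideal folds, noise guarantees appear in [2], [3], and Romero and Shafkulovska [4] study stability with and without an energy bound. These results use the lattice structure of the residue. The non-ideal model has been extended to bandpass signals [5], and Fourier domain recovery to folding with hysteresis [6]. We know of no published minimax analysis of (1).

Super-resolution theory bounds the error in recovering sparse spikes [7], [8]. The exponential ill-conditioning of Fourier submatrices is also known [9], [10]. In particular, Barnett's exponent [9] for a contiguous $(K-2P)\times2M$ submatrix is $2\pi PM/K$, the leading term of $\Lambda$. Our upper bound on the exponent rests on the sharp Remez inequality of Tikhonov and Yuditskii [11].

Regression with a smooth term and a step term is studied in [12]. The closest precedent for our logarithmic factor is the work of Kotekal and Gao [13] on a Gaussian location parameter under sparse mean shifts, which builds on [14]. We borrow Jin's Fourier method for counting null effects [15], and the use of duality to build priors with matching moments [16].

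### C. Motivation and Contributions

Two questions raised in [1] motivate this work.

1. **Noise.** How much of Theorem 1 survives perturbation, and how much could better spectral estimation help?
2. **Hybrid recovery.** How much can a decoder gain by combining the two approaches above?

Since constants cannot be recovered, we measure errors by
$$\|h\|_{\rm pk}=\min_c\|h-c\|_\infty,\qquad \|h\|_{\rm rms}^2=\min_c\frac1K\sum_k|h(kT)-c|^2\le\|h\|_{\rm pk}^2 .$$
Let $E_{\rm b}$ be the infimum of the peak errors that a decoder can guarantee for all $g$ and $r$ when $\|w\|_\infty\le\delta$. Define $E_{\rm G}$ in the same way for independent $N(0,\sigma^2)$ noise, requiring success with probability $0.9$ for each $(g,r)$.

**Contributions:** Fix $0<\varepsilon<1/2$ and assume $M\le(\frac12-\varepsilon)K$.

1. Theorem 2 bounds $E_{\rm b}$ and $E_{\rm G}$ from below for every $K>2P$.
2. Theorem 3 gives upper bounds for $K\ge C_\varepsilon P$, assuming also $M\ge\log^2P$ for $E_{\rm G}$. The prefactors match up to constants, and the exponents are $(1\pm\varepsilon)\Lambda$.
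3. Theorem 4 treats fold heights within $\mu$ of $\pm2\lambda$, with known instants and signs. For $K\ge CP$, $M\le K/4$ and $\delta,\mu\le\lambda$, the minimax peak error is of order $\delta+M\min\{\mu,\delta e^{\Theta(PM/K)}\}$.

When $K\ge CPM$, Theorems 2 and 3 give the following squared rms errors, up to absolute constants.

| Setting | Minimax squared error |
|---|---|
| Bounded noise | $\delta^2M^2$ |
| Gaussian noise, residue known (classical) | $\sigma^2P/K$ |
| Gaussian noise, only the jump positions known | $\sigma^2PM^2/K$ |
| Gaussian noise, positions unknown, $M\ge\log^2P$ | $\sigma^2PM^3/(K\log2M)$ |

**Notation.** Put $\eta=\varepsilon^2/20$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\varepsilon$. We write TV for total variation distance, and identify a function with its samples where convenient. Note that
$$1\le\Phi'\le1/\varepsilon\ \text{ on }[0,(1-\varepsilon)\tfrac\pi2],\qquad |\psi_q(t)|\le\min\Big\{1,\frac{\pi}{(2q+1)|t|}\Big\}\ \text{ for }|t|\le\pi. \tag{2}$$

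We use the following classical facts [17]. Riesz's formula states that $h'(t)=\sum_jc_jh(t+s_j)$ for $h\in\mathcal B_P$, with fixed shifts $s_j$ and $\sum|c_j|=P$. It implies Bernstein's inequality $\|h'\|_\infty\le P\|h\|_{\rm pk}$. An algebraic polynomial $p$ of degree at most $n$ with $|p|\le1$ on $[-1,1]$ satisfies $|p'(0)|\le n$ (Bernstein) and $|p'|\le n^2$ on $[-1,1]$ (Markov).

## II. Lower Bounds for Arbitrary Decoders

We hide a signal by spending the folds on three tasks. Most of them cover a short arc on which the signal is very large. Some form a staircase that approximates the signal elsewhere. The rest are random and conceal the slope between the steps.

**Lemma 1** (Staircase)**.** *Let $0\le\alpha<\pi$ and $x(t)=P\operatorname{dist}(t,\pi\mathbb Z)$. Suppose that $h\in\mathcal B_P$ satisfies $|h'(t)|\le P(1+x(t))^{-3}$ for $\alpha\le|t|\le\pi$. For each integer $N\ge1$, its samples can be written as $h=\rho+\sum_jd_j\chi_j$, where $\rho$ has at most $2\alpha/T+7N$ jumps, each $\chi_j$ is the indicator of an arc, and*
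$$\|h-\rho\|_\infty\le\frac1N,\qquad\|h-\rho\|_2\le\frac{13}{N\sqrt{PT}},\qquad\sum_j|d_j|\,\|\chi_j\|_2\le\frac{30}{\sqrt{NPT}}. \tag{3}$$

*Proof.* Cut $[\alpha,2\pi-\alpha]$ at the multiples of $\pi/2$ and wherever $1/(1+x)\in\{1/N,\dots,(N-1)/N\}$. This gives at most $4N+2\le6N$ cells. On each cell, $x$ is monotone and $\int P(1+x)^{-2}dt\le1/N$. Assign each sample outside $(-\alpha,\alpha)$ to one cell containing it. At the remaining samples, of which there are at most $2\alpha/T+1$, put $\rho=h$.

List the samples of a nonempty cell as $t_1,\dots,t_L$ in order of increasing $x$. Put $\rho=h(t_L)$ on the cell. For $j<L$, let $d_j=h(t_j)-h(t_{j+1})$ and let $\chi_j$ indicate $\{t_1,\dots,t_j\}$. This gives the decomposition and the jump count. Within a cell $\sum|d_j|\le1/N$, which is the first bound.

For $t$ between $t_j$ and $t_{j+1}$, the inequality $PT<\pi$ gives
$$\|\chi_j\|_2^2=\frac{x(t_{j+1})-x(t_1)}{PT}\le\frac{(1+x(t_{j+1}))^2}{NPT}\le\frac{25(1+x(t))^2}{NPT}.$$
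Hence $\sum|d_j|\|\chi_j\|_2\le5N^{-3/2}(PT)^{-1/2}$ within each cell. Summing the squares of these bounds over the cells gives the second estimate. Summing the bounds gives the third. ∎

**Lemma 2** (Concealing a shift)**.** *Let $d\in\mathbb R$, $s>0$, $n\ge2$ an integer, and $p=2\sqrt n\,|d|/s$. There are random variables $X_0,X_1$ with $\Pr(X_i\ne0)\le p$ such that, for an independent $\xi\sim N(0,s^2)$,*
$$\mathrm{TV}(X_0+\xi,\ d+X_1+\xi)\le2^{-n}p .$$

*Proof.* Let $a=s\sqrt n/4$. By Bernstein's inequality and the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-a,a]$ with $\|\nu\|\le n|d|/a=2p$ and $\int f\,d\nu=d\,f'(0)$ for all polynomials $f$ of degree less than $n$. Its total mass is zero, so its positive and negative parts $\nu_\pm$ each have mass at most $p$. Let $X_0$ and $X_1$ be compound Poisson variables with jump measures $\nu_+$ and $\nu_-$.

For $0\le\theta\le1$, let $Y_\theta$ be $\theta d$ plus a compound Poisson variable with jump measure $(1-\theta)\nu_++\theta\nu_-$. Let $\varphi$ be the density of $\xi$. Differentiating characteristic functions shows that the $\theta$-derivative of the density of $Y_\theta+\xi$ is the law of $Y_\theta$ convolved with $-(d\varphi'+\nu*\varphi)$.

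Expand $\varphi(\cdot-x)$ in $x$ to degree $n-1$. The Taylor polynomial integrates against $\nu$ to $-d\varphi'$. The normalization of the Hermite polynomials gives $\|\varphi^{(n)}\|_1\le s^{-n}\sqrt{n!}$. Since $n!\ge(n/e)^n$, the integral remainder yields
$$\|d\varphi'+\nu*\varphi\|_1\le\|\nu\|\frac{(a/s)^n}{\sqrt{n!}}\le2p\,2^{-n}.$$
Integrate over $\theta$ and divide by two. ∎

**Theorem 2** (Lower bounds)**.** *Let $K>2P$ and $1\le M\le(\frac12-\varepsilon)K$. Then*
$$E_{\rm b}\gtrsim\delta M\,e^{(1-\varepsilon)\Lambda},\qquad E_{\rm G}\gtrsim\sigma\sqrt{\frac{PM^3}{K\log2M}}\;e^{(1-\varepsilon)\Lambda}.$$
*Without the exponential factors, both bounds also hold for the rms error. If the decoder is given a set of at most $M$ positions containing all jumps, the minimax rms error in Gaussian noise is $\gtrsim\sigma M\sqrt{P/K}$.*

*Proof.* Let $N=\lfloor\eta M/7\rfloor$. If $N=0$, then $M$ and $\Lambda$ are bounded, and the claims hold already for $r=0$. For bounded noise, compare $g=0$ with $g=\delta\sin t$. For Gaussian noise, use the classical rate for a $2P$-dimensional normal mean. We now assume $N\ge1$, so that $N\asymp M$.

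*The signal for the peak error.* Put $\alpha=(1-\eta)MT$, $q=\lfloor\eta P/4\rfloor$, and
$$Q(t)=\mathfrak T_{2(P-4q)}\Big(\frac{\cos(t/2)}{\cos(\alpha/2)}\Big),\qquad h=Q\,\psi_q^4\in\mathcal B_P .$$
For $\alpha\le|t|\le\pi$ we have $|Q|\le1$, and Markov's inequality gives $|Q'|\lesssim P^2|t|$. Also $|\psi_q|\lesssim(1+P|t|)^{-1}$ and $|\psi_q'|\le P$. So Lemma 1 applies after dividing $h$ by a constant. The function $h$ has a zero, and (2) gives
$$\|h\|_{\rm pk}\gtrsim Q(0)=\cosh\big(2(P-4q)\Phi(\alpha/2)\big)\ge\tfrac12e^{(1-\eta)(1-\eta/\varepsilon)\Lambda}\ge\tfrac12e^{(1-\varepsilon)\Lambda}.$$

*The signal for the rms error.* Take $\alpha=0$. If $P<4$, let $h=\sin t$. Otherwise let $q=\lfloor P/4\rfloor$ and $h'(t)=P(\psi_q^4(t)-\psi_q^4(t-\pi))$. The first Fourier coefficient of $\psi_q^4$ is $\gtrsim1/P$, because $\gtrsim q^3$ integer quadruples in $[-q,q]^4$ have sum one. Thus $\|h\|_{\rm rms}\gtrsim1$, and Lemma 1 again applies after division by a constant.

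For either signal, divide the jumps of $\rho$ evenly to write $\rho=\rho_1-\rho_0$, where each $\rho_i$ has at most $\alpha/T+4N\le M-2N$ jumps. Below, $\|\cdot\|$ is the relevant error seminorm.

*Bounded noise.* Let $A=N\delta$. By (3), the noiseless samples of $(g,r)=(0,A\rho_0)$ and $(Ah,A\rho_1)$ differ by at most $\delta$. Every decoder therefore errs by at least $A\|h\|/2$ on one of them.

*Known positions.* Use the rms signal, for which $\rho$ has at most $7N\le M$ jumps. Compare $(0,0)$ with $(Ah,A\rho)$ for $A=\sigma N\sqrt{PT}/13$. The means are at most $\sigma$ apart in $\ell^2$, so the TV distance is below $0.4$. An error below $A\|h\|/2$ cannot have probability $0.9$ under both.

*Unknown positions.* Let $n=\lceil\log_2 4N\rceil$ and $A=\sigma N^{3/2}\sqrt{PT/n}/600$. For each $j$, independently, apply Lemma 2 with $d=Ad_j$ and $s=\sigma/\|\chi_j\|_2$. By (3), the resulting parameters satisfy $\sum p_j\le N/10$. For $i=0,1$, consider
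$$g_i=iAh,\qquad r_i=A\rho_i-\sum_jX_{i,j}\chi_j .$$
With probability at least $0.9$, at most $N$ of the $X_{i,j}$ are nonzero, and then $r_i$ has at most $M$ jumps. The data are
$$y=-A\rho_0+\sum_j(iAd_j+X_{i,j})\chi_j+w .$$

Pass from $i=0$ to $i=1$ one coefficient at a time. Given the other coefficients, only the component of $y$ along $\chi_j$ changes, and its coefficient has noise variance $\sigma^2/\|\chi_j\|_2^2$. By Lemma 2, the two laws of $y$ are within $2^{-n}\sum p_j\le0.1$ in TV.

Suppose a decoder guaranteed an error below $A\|h\|/2$ with probability $0.9$. The event $\|\tilde g\|<A\|h\|/2$ would have probability at least $0.8$ for $i=0$ and at most $0.2$ for $i=1$, a contradiction. ∎

**At the rate of Theorem 1.** Let $K=2(P+M+1)$, and apply Theorem 2 with $\lceil M/2\rceil$ folds and $\varepsilon=1/4$. It gives $E_{\rm b}\gtrsim\delta Me^{c\min(P,M)}$ for an absolute $c>0$. No improvement in spectral estimation can remove this loss.

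## III. A Matching Reconstruction Approach

### A. From Local Slopes to the Whole Signal

Put $\kappa=\varepsilon^2\eta/1000$, $b=\lfloor\kappa/(PT)\rfloor$ and $\ell=bT$. Assume $K\ge C_\varepsilon P$, with $C_\varepsilon$ so large that $b\ge1/\eta$. Then $b\asymp K/P$ and $P\ell\le\kappa$.

Partition the sample indices into $J\lesssim P$ consecutive *windows* $I_i$ with $b\le|I_i|\le2b$. Let $\bar I_i=\bigcup_{k\in I_i}[kT,(k+1)T]$. Given two sets of at most $M$ positions each, the *load* $m_i$ counts their elements in $I_i$, with multiplicity. Thus $\sum m_i\le2M$. A window is *saturated* if $m_i>(1-2\eta)|I_i|$.

We use the Remez inequality [11, Thm. 1.1]: if $f\in\mathcal B_n$ and $\{|f|>1\}$ has measure at most $s<2\pi$ per period, then
$$\|f\|_\infty\le\mathfrak T_{2n}(\sec(s/4))\le e^{2n\Phi(s/4)}. \tag{4}$$
The next lemma shows that one small value per unsaturated window gives nearly the same exponent.

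**Lemma 3.** *If $f\in\mathcal B_P$ and $\min_{\bar I_i}|f|\le1$ for every unsaturated window, then $\|f\|_\infty\le e^{1+(1+\varepsilon)\Lambda}$.*

*Proof.* Translate so that $|f(0)|=\|f\|_\infty=e^L$. We may assume $L\ge1$. Let $\alpha=\min\{\pi,4L/(\eta P)\}$. If $\alpha=\pi$, put $\phi=1$. Otherwise $q=\lfloor\eta P\rfloor\ge\eta P/2$, and we put
$$\phi(t)=\mathfrak T_{2q}\Big(\frac{\cos(t/2)}{\cos(\alpha/2)}\Big)\Big/\mathfrak T_{2q}(\sec(\alpha/2)).$$
The denominator is at least $\cosh(q\alpha)\ge\cosh2L\ge e^L$. In both cases $|\phi|\le1=\phi(0)$, and
$$S=\{|f\phi|>1\}\subset\{|f|>1\}\cap[-\alpha,\alpha].$$

Every unsaturated arc meeting $S$ contains a zero of $f^2-1$. There are at most $4P$ such zeros per period. Also $|f(z)|\le e^{L+P|\operatorname{Im}z|}$ and $f(0)^2-1\ge e^{2L}/2$. By Jensen's formula on the disc of radius $e\alpha$, at most $\log4+2eP\alpha\le24L/\eta$ of the zeros lie in $[-\alpha,\alpha]$. Each point belongs to at most two arcs. Allowing for arcs through $\pm\alpha$, at most $\min\{8P,52L/\eta\}$ unsaturated arcs meet $S$.

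Each arc has length at most $2\kappa/P$, and the saturated arcs have total length at most $2MT/(1-2\eta)$. Hence
$$\frac{|S|}4\le(1+4\eta)\frac{\pi M}K+\min\Big\{4\kappa,\frac{26\kappa L}{\eta P}\Big\}\le(1-\varepsilon)\frac\pi2 .$$
Applying (4) to $f\phi$ and using (2), we obtain
$$L\le2(1+\eta)P\,\Phi(|S|/4)\le(1+\varepsilon/4)\Lambda+\varepsilon L/10 .$$
Therefore $L\le(1+\varepsilon)\Lambda$. ∎

For $h\in\mathcal B_P$, write $v_i=\ell\min_{\bar I_i}|h'|$ and $u_i=\ell\max_{\bar I_i}|h'|$.

**Lemma 4.** *Let $d>0$ and suppose that*

*(a) $v_i\le d(m_i+1)$ for every unsaturated window;*

*(b) within each run of consecutive windows of load zero, the sample means of $h$ over the windows differ by at most $d$.*

*Then $\|h\|_{\rm pk}\lesssim dMe^{(1+\varepsilon)\Lambda}$.*

*Proof.* Let $G=e^{(1+\varepsilon)\Lambda}$. Unsaturated windows have $m_i+1\le3b$, so Lemma 3 gives $\ell\|h'\|_\infty\lesssim dbG$. Saturated windows have $m_i\ge b/2$. Hence $v_i\lesssim dG(m_i+1)$ for every window. Let $\|\cdot\|_*$ denote the largest sum of at most $2M+1$ entries. Then $\|v\|_*\lesssim dGM$.

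We have $u_i\le v_i+2\ell^2\max_{\bar I_i}|h''|$. Apply Riesz's formula to $h'$. For a fixed shift $s$, each arc meets at most four of the shifted arcs $\bar I_i+s$. Therefore
$$\|u\|_*\le\|v\|_*+8P\ell\,\|u\|_*,$$
and so $\|u\|_*\le2\|v\|_*$.

The oscillation of $h$ on $\bar I_i$ is at most $2u_i$. On a maximal run of load zero, it is at most $d+2u_i+2u_j$, where $\bar I_i$ and $\bar I_j$ contain the extrema on that run. There are at most $2M$ loaded windows and $2M+1$ such runs. The total oscillation is thus at most $(2M+1)d+6\|u\|_*$. ∎

**Block differences.** A *scale* for a window $I$ is a power of two $\beta$ with $1\le\beta\le|I|/2$. Cut $I$ into $n+1=\lfloor|I|/\beta\rfloor$ blocks of $\beta$ samples, discarding the remainder. Different scales have different $n$. For $1\le j\le n$, define
$$D_jz=\frac1{\sqrt{2\beta}}\Big(\sum_{\text{block }j+1}z-\sum_{\text{block }j}z\Big).$$
Then $|D_jz|\le\sqrt{2\beta}\|z\|_\infty$ and $\sum_j(D_jz)^2\le2\|z\|_2^2$.

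A position $k$ *spoils* $j$ if both $k$ and $k+1$ lie in the union of these two blocks. If no jump of $r$ spoils $j$, then $D_jr=0$. A position spoils at most two indices, and at most one when $\beta=1$.

The *working scale* of an unsaturated window is the largest power of two not exceeding $\max\{1,|I_i|/(8(m_i+1))\}$. At this scale,
$$\beta\ge\frac b{16(m_i+1)},\qquad n\ge\frac{m_i+1}2,\qquad\#\{\text{spoiled indices}\}\le(1-\eta)n, \tag{5}$$
where the last count is with multiplicity. Indeed, if $|I_i|\ge8(m_i+1)$, then $n\ge8m_i+7$. Otherwise $\beta=1$ and $m_i\le(1-2\eta)|I_i|\le(1-\eta)(|I_i|-1)$.

If $v_i>0$, then $h'$ has constant sign on $\bar I_i$. So for every $j$ at the working scale,
$$v_i\le\sqrt2\,b\,\beta^{-3/2}|D_jh|\lesssim(m_i+1)^{3/2}b^{-1/2}|D_jh|. \tag{6}$$

### B. Summary of the Gaussian Decoder

To gain the factor $\sqrt{\log M}$, the decoder estimates how many block differences have a mean close to zero, in the manner of [15]. For $M\ge2$, put $W^2=(\log M)/10$ and
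$$H(x)=\Big(\frac{\sin(Wx/2)}{Wx/2}\Big)^2,\qquad F(x)=\frac1W\int_{-W}^W\Big(1-\frac{|\omega|}W\Big)e^{\omega^2/2}\cos(\omega x)\,d\omega .$$
For $\xi\sim N(0,1)$ we have $\mathbb EF(x+\xi)=H(x)$. Moreover $0\le H\le1=H(0)$, $|F|\le M^{1/20}$, and $|F'|,|H'|\le M^{1/10}$. Below, $C_1$ and $M_0$ are sufficiently large constants depending on $\varepsilon$.

> **Algorithm 1.** Find $\tilde g\in\mathcal B_P$ and a set $\tilde{\mathcal M}$ of at most $M$ positions such that $z=(y-\tilde g)/\sigma$ passes the following tests. Here $\tilde U$ is the set of indices not spoiled by $\tilde{\mathcal M}$.
>
> 1. For every window and scale, $\sum_{j\in\tilde U}(D_jz)^2\le C_1(n+\log2P)$.
> 2. In every run of windows disjoint from $\tilde{\mathcal M}$, the window means of $z$ differ by at most $C_1\sqrt{\log(2P)/b}$.
> 3. If $M\ge M_0$, then for every window and scale with $n\ge M^{9/10}$, $\ \sum_{j=1}^nF(D_jz)\ge|\tilde U|-\eta n/4$.
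>
> Return any such $\tilde g$, or zero if none exists.

**Theorem 3** (Upper bounds)**.** *Let $K\ge C_\varepsilon P$ and $1\le M\le(\frac12-\varepsilon)K$.*

*(i) $E_{\rm b}\lesssim\delta Me^{(1+\varepsilon)\Lambda}$, and any pair $(\tilde g,\tilde r)$ consistent with the model and the data achieves this bound.*

*(ii) If $M\ge\log^2P$, then $E_{\rm G}\lesssim\sigma\sqrt{PM^3/(K\log2M)}\;e^{(1+\varepsilon)\Lambda}$.*

*(iii) Given at most $M$ positions containing all jumps, least squares in Gaussian noise has rms error $\lesssim\sigma M\sqrt{P/K}\,e^{(1+\varepsilon)\Lambda}$ with probability $0.9$.*

*Proof.* In (i) and (ii), let $h=g-\tilde g$ and form the loads from the true and the estimated positions.

*(i)* The samples of $h$ are within $2\delta$ of $r-\tilde r$. By (5), each unsaturated window has an unspoiled index, at which $|D_jh|\le2\delta\sqrt{2\beta}$. Then (5) and (6) give $v_i\le64\delta(m_i+1)$. Condition (b) holds with $4\delta$. Apply Lemma 4.

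*(iii)* Let $\Pi$ be the orthogonal projection onto the complement of the space of residues with the given positions. Use these positions as loads, and let $h\in\mathcal B_P$. In every unsaturated window, some unspoiled index has $(D_jh)^2\le2\|\Pi h\|_2^2/(\eta n)$. Condition (b) holds with $2\|\Pi h\|_2/\sqrt b$. By (5), (6) and Lemma 4,
$$\|h\|_{\rm pk}\le B\|\Pi h\|_2,\qquad B\asymp Mb^{-1/2}e^{(1+\varepsilon)\Lambda}.$$
Work with polynomials of mean zero. The least squares estimate is unbiased, and its variance at $t$ is $\sigma^2\sup\{h(t)^2:\|\Pi h\|_2=1\}\le4\sigma^2B^2$. Average over the samples and apply Markov's probability inequality.

*(ii) Step 1: the true pair passes the tests.* Put $Z_j=D_j(y-g)/\sigma$. Then $Z_j\sim N(e_j,1)$, with $e_j=0$ unless a true jump spoils $j$. For the true pair, the sum in Test 1 is at most twice a $\chi^2_{n+1}$ variable. It exceeds the threshold with probability at most $e^{-n}/(100J)$. A union bound, together with the Gaussian tail bound for the $J$ window means, shows that Tests 1 and 2 hold with probability at least $0.95$.

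Let $\Theta_n$ be the set of sequences with $|\theta_j|\le M^{1/10}$ and $|\theta_j-\theta_{j'}|\le M^{1/10}|j-j'|/n$. We claim that for $M\ge M_0$, with probability at least $0.95$,
$$\Big|\sum_{j=1}^n\big(F(Z_j+\theta_j)-H(e_j+\theta_j)\big)\Big|\le\frac{\eta n}4 \tag{7}$$
for all windows, all scales with $n\ge M^{9/10}$, and all $\theta\in\Theta_n$.

Approximate $\theta$ to within $M^{-1/5}$ by a sequence with values in $M^{-1/5}\mathbb Z$ that is constant on each of $O(M^{3/10})$ fixed intervals. This changes the sum by at most $2nM^{-1/10}\le\eta n/8$, and $\exp(O(M^{3/10}\log M))$ approximants suffice. The $Z_j$ with indices of equal parity are independent. By Hoeffding's inequality, a fixed approximant gives a deviation above $\eta n/8$ with probability at most $4\exp(-\eta^2nM^{-1/10}/512)$. Since $nM^{-1/10}\ge M^{4/5}$ and $J\lesssim e^{\sqrt M}$, a union bound proves the claim.

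Taking $\theta=0$ in (7) shows that the true pair passes Test 3. We now work on the intersection of these events.

*Step 2: a first bound.* In an unsaturated window at its working scale, put $\theta_j=D_jh/\sigma$. The output has $D_jz=Z_j+\theta_j$. Both pairs pass Test 1, and at least $\eta n$ indices are spoiled by neither. So some index has $\theta_j^2\lesssim1+\log(2P)/n$. By (5) and (6),
$$v_i\lesssim\sigma(m_i+1)\sqrt{(m_i+1+\log2P)/b}. \tag{8}$$
Test 2 gives condition (b) with $d\asymp\sigma\sqrt{\log(2P)/b}$. Lemma 4 yields
$$\|h\|_{\rm pk}\lesssim\sigma M^{3/2}b^{-1/2}e^{(1+\varepsilon)\Lambda}. \tag{9}$$
If $M<M_0$ or $e^{\varepsilon\Lambda}\ge\sqrt{\log M}$, this proves (ii) with exponent $(1+2\varepsilon)\Lambda$.

*Step 3: the logarithmic gain.* In the remaining case, $e^{(1+\varepsilon)\Lambda}\le(\log M)^{1/\varepsilon}$. We verify the hypotheses of Lemma 4 with $d\asymp\sigma\sqrt{M/(b\log M)}$. Condition (b) already holds, and (8) gives (a) when $m_i\le M/\log M$.

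Consider an unsaturated window with $m_i>M/\log M$. Then $n\ge M^{9/10}$ and $\beta\le2b/n\lesssim b\log M/M$. Bernstein's inequality and (9) give
$$|\theta_j|\le\beta^{3/2}T\|h'\|_\infty/\sigma\lesssim(\log M)^{3/2+1/\varepsilon}.$$
The same bound, multiplied by $|j-j'|\beta TP\le|j-j'|/n$, holds for $|\theta_j-\theta_{j'}|$. Thus $\theta\in\Theta_n$.

Let $s$ and $\tilde s$ count the indices spoiled by the true and the estimated positions. Test 3 and (7) give
$$n-\tilde s-\frac{\eta n}2\le\sum_jH(e_j+\theta_j)\le s+n\max_jH(\theta_j).$$
By (5), $s+\tilde s\le(1-\eta)n$. So some $H(\theta_j)\ge\eta/2$, which forces $|\theta_j|\lesssim1/\sqrt{\log M}$. Since $m_i\le2M$, (6) now gives (a), and Lemma 4 completes this case.

Running the argument with $\varepsilon/2$ gives the stated exponent. ∎

### C. Implementation Strategy

The decoders in (i) and (ii) search over the jump positions, and we do not claim that they are efficient. For bounded noise and $K\ge2\pi(2M+1)P$, a linear program attains the optimal order without knowing $M$ or $\lambda$. The argument is the $\ell^1$ principle of Logan; see [18].

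**Proposition 1.** *Let $K\ge2\pi(2M+1)P$ and $\|w\|_\infty\le\delta$. Minimize $\sum_k|\tilde r[k+1]-\tilde r[k]|$ over $\tilde g\in\mathcal B_P$ and $\tilde r\in\mathbb R^K$, subject to $\|y-\tilde g+\tilde r\|_\infty\le\delta$. Then $\|g-\tilde g\|_{\rm pk}\le(8M+4)\delta$.*

*Proof.* Put $h=g-\tilde g$ and $\rho=r-\tilde r$, so that $|h-\rho|\le2\delta$ at the samples. By minimality, the variation of $\rho$ away from the true jumps is at most its variation at them. Its total variation is therefore at most $2M(4\delta+PT\|h\|_{\rm pk})$. Each extremum of $h$ is within $T/2$ of a sample. Hence
$$2\|h\|_{\rm pk}\le(2M+1)\big(4\delta+PT\|h\|_{\rm pk}\big),$$
and $(2M+1)PT\le1$ by assumption. ∎

## IV. Near-Ideal Hardware

Model (1) allows jumps that a good circuit would not produce. We now show that the factor $M$ and an exponential factor remain under much stronger assumptions.

Call $(g,R)$ *$\mu$-accurate* if $g\in\mathcal B_P$, $R$ is a step function on $[0,2\pi)$ with at most $M$ jumps, every jump is within $\mu$ of $\pm2\lambda$, and $|g-R|\le\lambda+\mu$ at all times. The decoder receives (1) with $r[k]=R(kT)$ and $\|w\|_\infty\le\delta$. It is also told $\lambda$, $\mu$, and the exact instant and sign of every fold. Let $E_\mu$ be its minimax peak error.

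Unfolding with the nominal heights gives an error of order at most $\delta+M\mu$. Ignoring the nominal heights gives the bound of Theorem 3(i). The next theorem shows that no hybrid improves on the smaller of the two, apart from constant factors and the constant in the exponent.

**Theorem 4** (Near-ideal folds)**.** *There are absolute constants $c,C>0$ such that, for $K\ge CP$, $1\le M\le K/4$ and $0<\delta,\mu\le\lambda$,*
$$c\big(\delta+M\min\{\mu,\delta e^{cPM/K}\}\big)\le E_\mu\le C\big(\delta+M\min\{\mu,\delta e^{CPM/K}\}\big).$$

*Proof.* For the upper bound, return any $\mu$-accurate pair consistent with all the information. The samples of the error $h$ have oscillation at most $4\delta+2M\mu$. Bernstein's inequality gives $(2-PT)\|h\|_{\rm pk}\le4\delta+2M\mu$. The other bound is Theorem 3(i) with $\varepsilon=1/4$.

Comparing $0$ with $(\delta/2)\sin t$ gives $E_\mu\gtrsim\delta$. For the second term, we perturb a signal $g_0$ with ideal residue $R_0$, so that $z_0=g_0-R_0$ takes values in $[-\lambda,\lambda]$. We choose its amplitude $B\in[\lambda M/8,\lambda M/4]$ so that no critical value or sample of $g_0$ is an odd multiple of $\lambda$.

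If $PM/K$ is at most a large absolute constant, take $g_0=B\sin t$, which folds at most $M$ times. Compare $(g_0,R_0)$ with $(1-\theta)(g_0,R_0)$ for $\theta=\min\{\mu,\delta\}/(2\lambda)$. Both are $\mu$-accurate, and their outputs differ by at most $\delta$. Hence $E_\mu\gtrsim M\min\{\mu,\delta\}$, which suffices. We now assume that $PM/K$, and hence $M$, is large.

*An ideal signal with a burst of folds.* Let $q=\lceil21K/M\rceil$ and $g_0=B\psi_q^2$. Each lobe of $g_0$ is unimodal, and by (2) the $j$th side lobes have height at most $B/(4j^2)$. So $g_0$ folds at most $(2B/\lambda)(1+\frac12\sum j^{-2})\le M$ times.

On $U=\{1/2\le q|t|\le1\}$, the cosine series gives $\psi_q\ge1/2$ and $|\psi_q'|\ge q/8$. Thus $|g_0'|\ge Bq/8>2\lambda/T$ there, and every sampling interval contained in $U$ contains a fold. Let $V$ be the union of these intervals. Since $M$ is large, $V\supset\{0.6\le q|t|\le0.9\}$. Also $T\|g_0'\|_\infty\le2qBT\lesssim\lambda$.

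*A change of gain concentrated on the burst.* Let $j=\lfloor P/(128q)\rfloor\asymp PM/K$. By Bernstein's inequality, $\psi_{32q}^{2j}$ has integral at least $1/(64qj)$. Normalize it to have integral one. By (2), its mass on $0.1/q\le|t|\le\pi$ is then at most $\tau=13\cdot4^{-j}\le1/2$.

Let $Q$ be the convolution of this kernel with the indicator of $\{0.7\le q|t|\le0.8\}$. Then $Q$ is even and $0\le Q\le1$. Its derivative is a signed sum of four translates of the kernel. Therefore
$$\sup_{V^c}Q\le\tau,\qquad\int_{V^c}|Q'|\le4\tau .$$
Put $h(t)=\int_0^tQg_0'$. The integrand is odd and has degree at most $64qj+2q\le P$, so $h\in\mathcal B_P$. Integrating over the positive half of $U$ gives $\|h\|_{\rm pk}\gtrsim B$.

*Adjusting the fold heights.* Define a step function $\rho$, with $\rho(0)=0$, that jumps only at folds of $R_0$. At a fold $t\notin V$, its jump is $Q(t)$ times the jump of $R_0$. In each sampling interval of $V$, assign the whole increment of $h$ to one fold.

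Then $h-\rho$ has equal values at the two ends of every sampling interval in $V$. On any interval in $V^c$, its increment is
$$\int Q\,dz_0=[Qz_0]-\int Q'z_0\,dt,$$
which is at most $6\lambda\tau$ in absolute value. The set $V^c\subset[0,2\pi)$ consists of three intervals. Hence $|h-\rho|\le18\lambda\tau$ at every sample. Moreover $|h-\rho|\lesssim\lambda$ at all times, and every jump of $\rho$ is $O(\lambda)$.

Take $\theta=c'\lambda^{-1}\min\{\mu,4^j\delta\}$ with a small absolute $c'>0$. The pair $(g_0+\theta h,R_0+\theta\rho)$ is $\mu$-accurate and has the same fold instants and signs as $(g_0,R_0)$. Their output samples differ by at most $\delta$. Thus $E_\mu\ge\theta\|h\|_{\rm pk}/2\gtrsim M\min\{\mu,4^j\delta\}$. ∎

## V. Conclusions and Take-Home Message

For the generalized modulo model, uniqueness is governed by $P+M$, while noise amplification is governed by $PM/K$. Even when this ratio is small, unknown fold heights multiply the worst-case squared error in Gaussian noise by order $M^2$. For $M\ge\log^2P$, unknown positions cost a further factor of order $M/\log2M$.

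These are worst-case statements, so they are compatible with the accurate reconstructions reported in [1]. They do indicate that $M$ alone is a poor measure of difficulty. The experiment there with $161$ folds has $PM/K\approx0.9$, whereas the one with $48$ clustered folds has $PM/K\approx3.9$.

Several questions remain open.

- Our upper bounds require a sufficiently large constant oversampling factor. Closer to the Nyquist rate, we prove only lower bounds.
- We have not determined the Gaussian rate for $M<\log^2P$.
- The two exponents in Theorem 4 differ by a constant factor.
- We do not know whether the rate of Theorem 3(ii) can be attained in polynomial time.
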